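# A dimension-free bound for the singularities of an interior embedding of convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior embedding of Gómez Bofill tightens the constraints of an optimization problem by $(1-t)q$, where the vector $q$ is left to the user. We ask how few singular points the curve of minimizers has when $q$ is well chosen.

We treat convex $C^2$ problems with $n$ variables and $p$ constraints, normalized to the value 1 at the starting point. Fixed bounds are assumed for the constraint gradients on the feasible set, for the initial optimality gap and for the distance to one minimizer. For an explicit random $q$, the expected number of singular points with $t\le 1-\varepsilon$ is $O(m\,\varepsilon^{-1}\ln^2(2p))$, where $m=\min\{n,p,\varepsilon^{-2}\}$. For affine constraints it is $O(\sqrt m\,\varepsilon^{-1}\ln^2(2p))$. In particular, it is bounded independently of the dimension.

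For $n\ge4$, $p\ge2$ and small $\varepsilon$, both bounds are worst-case optimal, up to the logarithmic factor, among all distributions of $q$ that do not depend on the problem.

Keywords: Parametric optimization, interior embedding, singularities, random shifts

## 1 Introduction

Consider the problem

$$(P)\qquad \min\{f(x)\mid x\in M\},\qquad M=\{x\in\mathbb R^n\mid g_j(x)\ge0,\ j\in J\},$$

with $J=\{1,\dots,p\}$, and let $x^0$ satisfy all constraints strictly. Gómez Bofill [7] connects $x^0$ with $(P)$ by the interior embedding

$$P_q(t)\qquad \min\{tf(x)+(1-t)\|x-x^0\|^2\mid g_j(x)\ge(1-t)q_j,\ j\in J\},$$

where $0<q_j<g_j(x^0)$. The positivity of $q$ gives his Condition B. If $M$ is compact and the embedding is regular in the sense of Jongen, Jonker and Twilt [9] (JJT-regular), this condition ensures that pathfollowing with jumps reaches $t=1$.

In that theory all admissible vectors $q$ are equally good. A pathfollowing method, however, has to locate each singular point on its curve and change its system of equations there (see [8]). How small can the number of these points be made by the choice of $q$ alone, without perturbing $(P)$?

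We answer this for convex problems on the interval $[0,1-\varepsilon]$, at whose end the curve gives a strictly feasible point with objective error $O(\varepsilon)$. The data enter through one scale parameter $\kappa$, defined in Section 2. Put $m=\min\{n,p,\varepsilon^{-2}\}$. For fixed $\kappa\ge45$, and for $n\ge4$, $p\ge2$ and $\varepsilon\le10^{-4}$, the best worst-case expectation attainable by a problem-independent distribution of $q$ has the following order, up to a factor $\ln^2(2p)$.

| Constraint functions | Singular points | Case $n,p\ge\varepsilon^{-2}$ |
|---|---|---|
| concave | $m/\varepsilon$ | $\varepsilon^{-3}$ |
| affine | $\sqrt m/\varepsilon$ | $\varepsilon^{-2}$ |

The upper bounds need neither JJT-regularity nor any bound on second derivatives.

Exact solution paths of convex quadratic programs can have exponentially many breakpoints [4, 13]. Random perturbations are a known remedy. For the simplex method this goes back to Spielman and Teng [15]. Vershynin [16] made the dependence on $p$ polylogarithmic, and Bach and Huiberts [2] obtain $O(\sigma^{-1/2}n^{11/4}\ln^{7/4}p)$ pivots under Gaussian noise of size $\sigma$. Li and Singer [12] prove a polynomial bound for the Lasso path with a perturbed matrix.

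Closest to our setting are Kelner and Spielman [10] and Bach, Black, Huiberts and Kafer [1]. They leave the matrix of a linear program unchanged and shift its right-hand sides by variables with exponential tails. We take the idea of such shifts from them.

All these upper bounds concern linear or piecewise quadratic problems, and they grow polynomially with the dimension. They refer to other paths and other parameters, so ours do not imply them. Dimension-free bounds are known for *approximate* paths, which may pass over the breakpoints [6, 13]. We know of no earlier dimension-free bound for the singular points of an exact path, even for linear programs.

Two further ideas are borrowed. The comparison of active and nearly active constraints adapts the sampling technique of Clarkson and Shor [3] (see also [5]). The covering used for affine constraints is the perceptron argument of Zhang [17]. We combine them with an energy estimate for the curve and a lower estimate for its multipliers.

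Section 2 contains the deterministic estimates and defines the random shift. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 discusses their scope.

## 2 Preliminary notions

After a translation we have $x^0=0$. Dividing $g_j$ and $q_j$ by $g_j(0)$ does not change the embedding, so we assume $g_j(0)=1$. The admissible shifts are then $q\in(0,1)^p$. In the proofs we also allow $q_j=0$.

**Condition C**

(C1) The functions $f,g_j$ belong to $C^2(\mathbb R^n,\mathbb R)$, $f$ is convex, and each $g_j$ is concave with $g_j(0)=1$.

(C2) $\|Dg_j(x)\|\le L$ for all $x\in M$ and $j\in J$.

(C3) $(P)$ has a minimizer $x^*$ with $f(0)-f(x^*)+\|x^*\|^2\le V$.

We put $\kappa=L^2V$ and enlarge the constants, if necessary, so that $\kappa\ge1$. The set $M$ may be unbounded.

Condition C is assumed in this section and the next. We write
$$\mu=1-t,\qquad \lambda=\mu/t,\qquad F(x)=tf(x)+\mu\|x\|^2 .$$

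Let $q\in[0,1)^p$ and $t\in[0,1)$. Then $F$ is strongly convex and $0$ is a Slater point of $P_q(t)$. Hence $P_q(t)$ has a unique minimizer $x(t)=x_q(t)$, which is continuous in $(q,t)$. Let $J_0$ be its active index set. Among the feasible points, the minimizer is characterized by the existence of a multiplier vector $u$ with

$$DF(x)=\sum_{j\in J}u_jDg_j(x),\qquad u\ge0,\qquad u_j=0\ \text{ for } j\notin J_0. \tag{1}$$

**Definition 1**
The point $(x(t),t)$ is *singular* if the gradients $Dg_j(x(t))$, $j\in J_0$, are linearly dependent, or if $u_j=0$ for some $j\in J_0$. The number of singular points with $0\le t\le1-\varepsilon$ is denoted by $N_\varepsilon(q)$.

The Hessian of the Lagrangian is positive definite. The singular points are therefore exactly the points of the curve that are not of Type 1 in the classification of [9]. In the JJT-regular case they are of Type 2 or 5. The starting point $(0,0)$ is not singular.

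**Proposition 1**

a) *If a multiplier vector vanishes on $S\subset J$, then $x_q(t)$ does not change when the $q_j$, $j\in S$, are decreased.*

b) *There is a multiplier vector whose nonzero components belong to linearly independent gradients.*

c) *At a singular point there are $j\in J_0$ and a multiplier vector with $u_j=0$.*

d) *On an interval without singular points, $J_0$ is constant.*

*Proof:* In a), the relations (1) remain valid. Statement b) is Carathéodory's theorem for cones, and it implies c). Near a nonsingular point, the implicit function theorem gives feasible solutions of (1) with the same active set. By uniqueness they form the curve $x(t)$, which proves d). □

**Proposition 2**
*For $0<t<1$ and every multiplier vector,*
$$\|x(t)\|^2\le tV,\qquad f(x(t))-f(x^*)\le\mu V,\qquad \sum_j u_j\le V .$$

*Proof:* By concavity, $g_j(tx^*)\ge\mu$, so $tx^*$ is feasible for $P_q(t)$. Moreover, $f(tx^*)\le f(x^*)+\mu(f(0)-f(x^*))$. Thus $F(x(t))\le F(tx^*)$ gives
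$$t\,\big(f(x(t))-f(x^*)\big)+\mu\|x(t)\|^2\le t\mu V .$$
Both terms on the left are nonnegative, and the first two inequalities follow. Since $x(t)$ minimizes the Lagrangian,
$$\sum_j u_j(1-\mu q_j)\le F(0)-F(x(t))\le tV .$$
The third inequality follows from $1-\mu q_j\ge t$. □

The speed of the curve can be large where active gradients are nearly dependent. Its energy is nevertheless bounded. The proof uses the sum $\sum_j u_jq_j$, which is the expression appearing in Condition B of [7].

**Proposition 3**
*For every $q\in[0,1)^p$, the curve $x(t)$ is locally absolutely continuous on $(0,1)$, and*
$$\int_0^1\sqrt t\,(1-t)\,\|\dot x(t)\|^2\,dt\le\tfrac92V .$$

*Proof:* Fix a multiplier vector $u(t)$ for each $t$ and put $v(t)=u(t)/t$. Then (1) reads
$$2\lambda x^T=\sum_jv_jDg_j(x)-Df(x).$$
Let $s<t$, $x=x(s)$ and $y=x(t)$. By concavity,
$$v_j(t)>0\ \Rightarrow\ Dg_j(y)(y-x)\le g_j(y)-g_j(x)\le-(t-s)q_j,$$
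$$v_j(s)>0\ \Rightarrow\ Dg_j(x)(y-x)\ge g_j(y)-g_j(x)\ge-(t-s)q_j .$$
Together with the monotonicity of $Df$, this gives
$$2\,(\lambda(t)y-\lambda(s)x)^T(y-x)\le(t-s)\,q^T(v(s)-v(t)).$$
Since $\lambda(s)-\lambda(t)=(t-s)/(st)$, the last inequality is equivalent to
$$(\lambda(s)+\lambda(t))\frac{\|y-x\|^2}{t-s}\le\frac{\|y\|^2-\|x\|^2}{st}+q^T(v(s)-v(t)). \tag{2}$$

We sum (2) over a partition $t_0<\dots<t_k$ in $(0,1)$. The last terms telescope to at most $V/t_0$. For the others, write $\|x(t_i)\|^2=Vt_i-d_i$ with $0\le d_i\le Vt_i$. The numbers $c_i=1/(t_it_{i+1})$ decrease, so
$$\sum_ic_i\big(V(t_{i+1}-t_i)+d_i-d_{i+1}\big)\le \frac V{t_0}+c_0d_0\le\frac{2V}{t_0}.$$

Hence the left-hand sides of (2) sum to at most $3V/t_0$, for every partition. By the criterion of F. Riesz (see [14]), boundedness of the sums $\sum\|\Delta x\|^2/\Delta t$ implies absolute continuity. Refining the partitions and using Fatou's lemma, we obtain
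$$\int_{t_0}^1\lambda\|\dot x\|^2dt\le\frac{3V}{2t_0}.$$
Multiplication by $\frac32\sqrt{t_0}$ and integration over $t_0\in(0,1)$ finish the proof. □

### 2.1 The random shift

**Definition 2**
Let $\ell=2\ln(2p)$. The *Gumbel shift* has independent components $q_j=\frac12+\gamma_j/\ell$, where $\mathbb P(\gamma_j\le s)=\exp(-e^{-s})$, each conditioned on $0<q_j<1$.

We shall use the following representation. Put
$$\varphi(r)=e^{\ell(1/2-r)},\qquad \Lambda(r)=\Big(\varphi(r)-\frac1{2p}\Big)^+ .$$
Let $\Pi$ be a Poisson process on $J\times(0,1)$ whose intensity measure $\pi$ has density $\ell\varphi(r)$ on each fibre. A point $(j,r)$ stands for the constraint $g_j(x)\ge\mu r$. Let $q_j$ be the largest $r$ with $(j,r)\in\Pi$, and let $q_j=0$ if there is none.

Since $\varphi(1)=1/(2p)$, the $q_j$ are independent with
$$\mathbb P(q_j\le r)=e^{-\Lambda(r)},\qquad r\ge0. \tag{3}$$
On $(0,1)$ they have the density
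$$\rho(r)=\ell\varphi(r)\,\mathbb P(q_j<r), \tag{4}$$
and we put $\rho=0$ elsewhere. The event $G=\{q_j>0\text{ for all }j\}$ has probability at least $1-pe^{-3p/2}\ge\frac12$. Conditioned on $G$, the vector $q$ is the Gumbel shift.

Three standard facts will be needed (see [11] for the first two and [14] for the third).

- *Colouring.* If the points of $\Pi$ are coloured by independent fair coins, the two classes are independent Poisson processes of intensity $\pi/2$.
- *Mecke's formula.* For measurable $H\ge0$, $\ \mathbb E\sum_{z\in\Pi}H(z,\Pi\setminus\{z\})=\mathbb E\int H(z,\Pi)\,\pi(dz)$.
- *Banach's indicatrix formula.* For a locally absolutely continuous function $h$ on an interval, $\int\rho(r)\,\#\{t\mid h(t)=r\}\,dr=\int\rho(h(t))\,|\dot h(t)|\,dt$.

For a random variable $X$ we write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

## 3 Main Result

**Theorem 1**
*Assume Condition C, let $q$ be the Gumbel shift, and let $0<\varepsilon\le\frac12$. Put $K=\min\{n,\,p,\,\kappa\ell/\varepsilon^2\}$. Then*
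$$\mathbb E N_\varepsilon\le200\,\sqrt\kappa\;\ell\;\frac K\varepsilon\le\frac{200\,\kappa^{3/2}\ell^2}{\varepsilon^3}.$$
*If all $g_j$ are affine, then*
$$\mathbb E N_\varepsilon\le400\,\sqrt\kappa\;\ell^{3/2}\,\frac{\sqrt K}\varepsilon\le\frac{400\,\kappa\,\ell^2}{\varepsilon^2}.$$

Since $K\le\kappa\ell m$, this gives the upper bounds stated in the introduction.

*Proof:*
We work with the Poisson process. It suffices to bound $2\,\mathbb E[N_\varepsilon1_G]$. For $x\in M$ and given $t$, put
$$r_j(x)=g_j(x)/\mu,\qquad \varphi_j(x)=\varphi(r_j(x)),\qquad W(x)=\sum_j\varphi_j(x).$$
When the argument is omitted, it is $x(t)$. The quantity $W$ is a weighted count of the nearly active constraints, and $0<W\le2p^2$.

Part I reduces the count to an integral. Part II bounds $W$, and Part III improves the estimate for affine constraints. Part IV combines these results with Proposition 3.

**Part I:** We show that
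$$\mathbb E[N_\varepsilon1_G]\le\ell\;\mathbb E\int_0^{1-\varepsilon}\sum_j\varphi_j\,\frac{|Dg_j(x)\dot x|+1}{\mu}\,dt. \tag{5}$$

Let $x^j(t)$ be the curve obtained when $q_j$ is replaced by $0$, and put $h_j(t)=g_j(x^j(t))/\mu$. This function is independent of $q_j$. By Proposition 3 it is locally absolutely continuous.

On $G$, Proposition 1 a) and c) show that every singular parameter satisfies $h_j(t)=q_j\in(0,1)$ for some $j$. We condition on the $q_i$, $i\ne j$, and apply the indicatrix formula. This gives
$$\mathbb E[N_\varepsilon1_G]\le\sum_j\mathbb E\int_0^{1-\varepsilon}\rho(h_j)\,|\dot h_j|\,dt
\le\ell\sum_j\mathbb E\int_0^{1-\varepsilon}1_{\{q_j<h_j<1\}}\,\varphi(h_j)\,|\dot h_j|\,dt,$$
where the second step uses (4) and independence.

If $q_j<h_j(t)$, then $x^j$ is feasible for the full problem near $t$. Hence $x^j=x$ near $t$. In that case $\varphi(h_j)=\varphi_j$ and $\dot h_j=(Dg_j(x)\dot x+h_j)/\mu$. This proves (5).

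**Part II:** We show, for fixed $t\in(0,1)$, that
$$\|W\|_2\le12\,K(\mu),\qquad K(\mu):=\min\{n,\,p,\,\kappa\ell/\mu^2\}. \tag{6}$$

Write $x(\Pi)$ for the minimizer belonging to a configuration $\Pi$. Call $(j,r)\in\Pi$ *active* if $r=r_j(x(\Pi))$, and let $A$ be the number of active points. The constraints $(j,r)$ violated by a point $x\in M$ form a set of $\pi$-measure
$$B(x)=\sum_j\Lambda(r_j(x))\ge W(x)-\tfrac12 .$$

We first compare $W$ with $A$. Colour $\Pi$ into classes $\Pi_1$ and $\Pi_2$. Given $\Pi$, all active points lie in $\Pi_1$ with probability $2^{-A}$. In that case $x(\Pi_1)=x(\Pi)$, so $x(\Pi_1)$ violates no point of $\Pi_2$. Given $\Pi_1$, the latter event has probability $e^{-B(x(\Pi_1))/2}$. Therefore
$$\mathbb E\big[2^{-A}e^{B(x(\Pi))/2}\big]\le1 .$$
Thus $Y=B(x(\Pi))/2-A\ln2$ satisfies $\mathbb P(Y>s)\le e^{-s}$, and $\|Y^+\|_2\le\sqrt2$. With $R=\frac12+2Y^+$ we obtain
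$$W\le\tfrac32A+R,\qquad\|R\|_2\le4. \tag{7}$$

Next we examine the removal of an active point $z=(j,r)$. Let $x=x(\Pi)$ and $y=x(\Pi\setminus\{z\})$, and let $u$ be any multiplier vector at $x$. Both points lie in $M$. We have $r_j(y)\le r$, since otherwise $y$ would be feasible for $\Pi$, hence equal to $x$, and $z$ would not be active.

The optimality of $y$ gives $DF(y)(x-y)\ge0$. From (1) and concavity,
$$(DF(x)-u_jDg_j(x))(y-x)\ge\sum_{i\ne j}u_i\,(g_i(y)-g_i(x))\ge0 .$$
By strong convexity, these inequalities imply $2\mu\|x-y\|^2\le u_jDg_j(x)(x-y)$. Hence
$$\|x-y\|\le\frac{Lu_j}{2\mu}. \tag{8}$$

For $\eta\ge0$, let $A_\eta$ count the active points for which $\|x-y\|\le\eta\mu/(\ell L)$. For such a point, (C2) gives
$$r_j(y)\le r\le r_j(y)+\eta/\ell,\qquad W(x)\le e^\eta W(y).$$
For given $y$, the points $(j,r)$ satisfying the first relation form a set of $\pi$-measure at most $\eta W(y)$. Mecke's formula therefore yields
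$$\mathbb E[A_\eta W]\le\eta e^\eta\,\mathbb E W^2. \tag{9}$$

Taking $\eta=0$ shows that $A_0=0$ almost surely. By (8), every active point then has $u_j>0$ for every multiplier vector. Proposition 1 b) gives $A\le\min\{n,p\}$, and (7) gives $\|W\|_2\le6\min\{n,p\}$.

Now take $\eta=\frac14$. By (8), an active point not counted by $A_{1/4}$ has $u_j>\mu^2/(2\ell L^2)$. The multipliers sum to at most $V$, so
$$A\le A_{1/4}+2\kappa\ell/\mu^2 .$$
Multiply (7) by $W$, take expectations and use (9). This gives
$$\mathbb EW^2\le\tfrac38e^{1/4}\,\mathbb EW^2+\big(3\kappa\ell/\mu^2+4\big)\|W\|_2 .$$
Since $\frac38e^{1/4}<\frac12$ and $6\ell>8$, we get $\|W\|_2\le6\kappa\ell/\mu^2+8\le12\kappa\ell/\mu^2$. This proves (6).

**Part III:** Suppose that $g_j(x)=1+L\,b_j^Tx$ with $\|b_j\|\le1$. For each $t\in(0,1)$ we construct a random variable $Z\ge0$ such that, whenever $\dot x(t)$ exists,
$$\sum_j\varphi_j\,|Dg_j(x)\dot x|\le LZ\|\dot x\|+2W, \tag{10}$$
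and such that
$$\|Z\|_2\le30\sqrt{\ell K(\mu)}. \tag{11}$$

Fix $S\subset J$. Let $x^S$ be the minimizer obtained when the $q_j$, $j\in S$, are replaced by $0$. If $S\cap J_0=\emptyset$, then $x=x^S$ and $q_j\le r_j(x^S)$ for all $j\in S$. By (3), these inequalities have probability $\exp(-\sum_{j\in S}\Lambda(r_j(x^S)))$, given the other components of $q$. Hence
$$\mathbb E\Big[1_{\{S\cap J_0=\emptyset\}}\exp\sum_{j\in S}\varphi_j\Big]\le e^{1/2}. \tag{12}$$

For $0<\eta\le1$, let $\mathcal S_\eta$ be the family of the sets $\{j\mid|b_j^T\sigma|>3\}$, where $\sigma$ is a sum of at most $16/\eta^2$ vectors $\pm b_i$, with repetitions allowed. This family is deterministic and contains the empty set. It has at most $(2p+1)^{16/\eta^2}\le e^{16\ell/\eta^2}$ members. Put
$$T_\eta=\max\Big\{\sum_{j\in S}\varphi_j\ \Big|\ S\in\mathcal S_\eta,\ S\cap J_0=\emptyset\Big\},\qquad Z=\int_0^1T_\eta\,d\eta .$$

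By (12) and a union bound, $\mathbb P(T_\eta>16\ell/\eta^2+\frac12+s)\le e^{-s}$. Thus $\|T_\eta\|_2\le18\ell/\eta^2$. We also have $T_\eta\le W$. Minkowski's inequality and (6) give
$$\|Z\|_2\le\int_0^\infty\min\{12K(\mu),\,18\ell/\eta^2\}\,d\eta=2\sqrt{216\,\ell K(\mu)},$$
which proves (11).

To prove (10), assume $\dot x\neq0$ and put $\xi=\dot x/\|\dot x\|$. For $j\in J_0$, the nonnegative function $g_j(x(t))-\mu q_j$ vanishes at the given parameter. Its derivative therefore vanishes too, so
$$|b_j^T\xi|=\frac{q_j}{L\|\dot x\|}\le\frac1{L\|\dot x\|},\qquad j\in J_0. \tag{13}$$

Given $\eta$, start with $\tilde\xi=0$. As long as some $j$ satisfies $|b_j^T(\xi-\tilde\xi)|>\eta/4$, add $\pm\frac\eta4b_j$ to $\tilde\xi$, with the sign of $b_j^T(\xi-\tilde\xi)$. Each step lowers $\|\xi-\tilde\xi\|^2$ by more than $\eta^2/16$. After at most $16/\eta^2$ steps we have $|b_j^T(\xi-\tilde\xi)|\le\eta/4$ for all $j$.

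The set $S=\{j\mid|b_j^T\tilde\xi|>3\eta/4\}$ belongs to $\mathcal S_\eta$ and contains every $j$ with $|b_j^T\xi|>\eta$. If $\eta\ge2/(L\|\dot x\|)$, then $S\cap J_0=\emptyset$ by (13). Now write
$$\sum_j\varphi_j\,|Dg_j(x)\dot x|=L\|\dot x\|\int_0^1\sum_{j:\,|b_j^T\xi|>\eta}\varphi_j\;d\eta .$$
The inner sum is at most $T_\eta$ for $\eta\ge2/(L\|\dot x\|)$, and at most $W$ otherwise. This proves (10).

**Part IV:** For general constraints, (10) holds with $Z=W$. For $t\le1-\varepsilon$ we thus have $\|Z\|_2\le\zeta$, where $\zeta=12K$ in general and $\zeta=30\sqrt{\ell K}$ in the affine case.

Splitting the integral at $t=\frac12$ shows that $\int_0^{1-\varepsilon}t^{-1/2}\mu^{-3}dt\le4/\varepsilon^2$. By the Cauchy–Schwarz inequality and Proposition 3,
$$\mathbb E\int_0^{1-\varepsilon}\frac{LZ\|\dot x\|}\mu\,dt\le L\Big(\frac92V\Big)^{1/2}\Big(\int_0^{1-\varepsilon}\frac{\zeta^2\,dt}{\sqrt t\,\mu^3}\Big)^{1/2}\le\frac{5\sqrt\kappa\,\zeta}\varepsilon .$$
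Together with (5), (6) and (10), this gives
$$2\,\mathbb E[N_\varepsilon1_G]\le2\ell\Big(\frac{5\sqrt\kappa\,\zeta}\varepsilon+36\int_\varepsilon^1\frac{K(\mu)}\mu\,d\mu\Big).$$
The last integral is at most $K/\varepsilon$, which proves the first assertion. Since $K(\mu)\le\sqrt{K\kappa\ell}/\mu$ for $\mu\ge\varepsilon$, it is also at most $\sqrt{K\kappa\ell}/\varepsilon$. This proves the second assertion. □

**Remark 1**
The Gumbel shift has a positive density on $(0,1)^p$. Under Condition C, almost every admissible $q$ therefore gives a curve with finitely many singular points on each compact subinterval of $[0,1)$. The point $x(1-\varepsilon)$ is strictly feasible, and its objective error is at most $\varepsilon V$ by Proposition 2.

## 4 Optimality of the bounds

We now show that no other distribution of $q$ does essentially better. In particular, the difference between affine and concave constraints in Theorem 1 is real.

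**Theorem 2**
*There is an absolute constant $c>0$ with the following property. Let $n\ge4$, $p\ge2$, $0<\varepsilon\le10^{-4}$ and $m=\min\{n,p,\varepsilon^{-2}\}$. Let $q$ have an arbitrary distribution on $(0,1)^p$. Then there are two problems with $C^\infty$ data, satisfying Condition C with $\kappa=45$, such that:*

a) *the first has affine constraints and $\mathbb P(N_\varepsilon\ge c\sqrt m/\varepsilon)\ge c$;*

b) *the second has concave constraints and $\mathbb P(N_\varepsilon\ge c\,m/\varepsilon)\ge c$.*

*Proof:*
The objective will make the curve oscillate with a small amplitude. In case a), each of $k$ constraints has its own oscillating coordinate, with speed of order $1/\sqrt k$. In case b), all constraints share one coordinate, with speed of order 1. There the constraints are bent so that a firmly active one no longer acts on this coordinate.

Put
$$k=\min\{n-3,\ p-1,\ \lfloor10^{-8}\varepsilon^{-2}\rfloor\},\qquad\alpha=\frac\varepsilon{3k}.$$
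Then $k$ is at least an absolute constant times $m$. We use $k+1$ constraints, relabelled $0,\dots,k$. The remaining constraints are identically 1, and superfluous variables do not occur in the data.

The variables are $y,s\in\mathbb R$, $z\in\mathbb R^d$ and, in case b) only, $w\in\mathbb R^k$. Choose a concave $C^\infty$ function $\Theta$ with $\Theta(r)=r$ for $r\le1$ and $\Theta'(r)=0$ for $r\ge2$. Thus $0\le\Theta'\le1$ and $\Theta\le2$. Define

- in case a): $d=k$ and $\psi_j=z_j$;
- in case b): $d=1$ and $\psi_j=w_j+\alpha\,\Theta((w_j+z_1)/\alpha)$.

Let $\omega=1/(\alpha\sqrt d)$. This is $3\sqrt k/\varepsilon$ in case a) and $3k/\varepsilon$ in case b). For offsets $c_1,\dots,c_k\in[-10\varepsilon,10\varepsilon]$, put
$$f=-y+\varepsilon\Big[(s-1)^2+\|z\|^2+\|w\|^2-2\alpha^2\sin(\omega s)\sum_{i=1}^d\sin(z_i/\alpha)\Big],$$
$$g_0=1-y,\qquad g_j=1-(1+c_j)y+\psi_j\quad(1\le j\le k).$$

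We consider the parameters with $2\varepsilon\le\lambda\le4\varepsilon$, for which $\varepsilon\le\mu\le4\varepsilon$. We describe them by $\tau=1/(1+\lambda/\varepsilon)\in[\frac15,\frac13]$, and note that $|d\mu/d\tau|\le25\varepsilon$. Put
$$\beta_j=\mu(q_j-q_0)+c_j(1-\mu q_0).$$

In $[\frac15,\frac13]$ choose $\lfloor\omega/60\rfloor\ge\omega/120$ disjoint open intervals of length $8/\omega$, called *cells*. A cell is *good* if, at its midpoint, $|\beta_j|\le\alpha/20$ for one $j\ge1$ and $|\beta_i|>6\alpha$ for all other $i\ge1$. We shall prove three claims.

**Claim I:** Condition C holds with $L=3$ and $V=5$.

**Claim II:** Every good cell contains a singular point.

**Claim III:** If $q$ is fixed and the $c_j$ are independent and uniformly distributed, each cell is good with probability at least $10^{-3}$.

These claims imply the theorem. By Claim III and Fubini's theorem, there are fixed offsets for which the fraction of good cells has expectation at least $10^{-3}$ with respect to $q$. This fraction is at most 1, so it is at least $5\cdot10^{-4}$ with probability at least $5\cdot10^{-4}$. By Claim II, $N_\varepsilon$ is then at least an absolute constant times $\omega$.

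*Proof of Claim I:*
The $g_j$ are concave, with $g_j(0)=1$ and $\|Dg_j\|\le3$. The product formula for sines shows that the second derivative of $\sin(\omega s)\sin(z_i/\alpha)$ in a direction $(s',z')$ has modulus at most $\omega^2s'^2+z_i'^2/\alpha^2$. Since $d\alpha^2\omega^2=1$, the function $f$ is convex.

On $M$ we have $y\le1$, and the oscillating term of $f$ has modulus at most $\varepsilon^3$. Thus $f$ is coercive on $M$ in the variables that occur, and a minimizer exists. We set the superfluous variables to zero.

A feasible point is given by $y=s=1$, with $z_j=10\varepsilon$ in case a), and with $z_1=0$, $w_j=10\varepsilon$ in case b). Comparison with this point shows that the minimizer satisfies
$$(1-y)+\varepsilon\big[(s-1)^2+\|z\|^2+\|w\|^2\big]\le\varepsilon\,(100k\varepsilon^2+2\varepsilon^2)\le10^{-5}\varepsilon .$$
Hence $\|x^*\|^2\le3$ and $f(0)-f(x^*)\le2$.

*Proof of Claim II:*
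Write the multipliers in (1) as $u_j=2t\varepsilon v_j$. The stationarity equations are
$$2\lambda y+2\varepsilon v_0+2\varepsilon\sum_{j\ge1}(1+c_j)v_j=1, \tag{14}$$
$$s/\tau=1+\alpha^2\omega\cos(\omega s)\sum_i\sin(z_i/\alpha), \tag{15}$$
$$z_i/\tau=\alpha\sin(\omega s)\cos(z_i/\alpha)+\sum_{j\ge1}v_j\,\partial\psi_j/\partial z_i, \tag{16}$$
and, in case b),
$$w_j/\tau=v_j\big(1+\Theta'((w_j+z_1)/\alpha)\big). \tag{17}$$
In particular, $z_i\ge-\alpha/3$. In case b) we also have $w_j\ge0$ and $\psi_j\ge w_j-\alpha/3$.

If $j\ge1$ is active, then $\psi_j=\mu q_j-1+(1+c_j)y\le14\varepsilon$. Equation (16) in case a), and (17) in case b), give $v_j\le71\varepsilon$. By (14),
$$2\varepsilon v_0\ge1-8\varepsilon-300k\varepsilon^2>0 .$$
So $y=1-\mu q_0$, and along the curve the constraint $j$ reads $\psi_j\ge\beta_j$.

By (15), $|\omega s-\omega\tau|\le\frac13$. On each cell, $\omega s$ therefore covers an interval of length greater than $2\pi$, and $\sin(\omega s)$ takes both values $\pm1$. Also, $\mu$ varies on a cell by at most $200\varepsilon/\omega\le\alpha/50$, so each $\beta_i$ varies by at most $\alpha/20$.

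Consider a good cell with index $j$. Throughout the cell, $|\beta_j|\le\alpha/10$ and $|\beta_i|>5\alpha$ for $i\ne j$. Let $\hat z$ denote $z_j$ in case a) and $z_1$ in case b).

No constraint $i\ne j$ contributes to the equation (16) of $\hat z$. This is clear in case a). In case b), a contribution requires that $i$ be active and that $w_i+z_1<2\alpha$. Then $-\alpha/3\le\psi_i=\beta_i\le13\alpha/3$, which is excluded.

Suppose that $\sin(\omega s)=1$. Then $\hat z/\tau\ge\alpha\cos(\hat z/\alpha)$. For $-\alpha/3\le\hat z\le\alpha/10$, the left side would be at most $\alpha/2$ and the right side greater than $0.9\alpha$. Hence $\hat z>\alpha/10$. It follows that $\psi_j>\alpha/10\ge\beta_j$, so $j$ is inactive.

Suppose that $\sin(\omega s)=-1$. If $j$ were inactive, we would have $v_j=0$, and $w_j=0$ in case b). Then $\hat z=-\tau\alpha\cos(\hat z/\alpha)$, which forces $|\hat z|\le\alpha/3$ and hence $\hat z\le-0.18\alpha$. This gives $\psi_j=\hat z<\beta_j$, contradicting feasibility. So $j$ is active.

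The active set thus changes within the cell, and Proposition 1 d) applies.

*Proof of Claim III:*
At the midpoint of a cell the $\beta_j$ are independent. Each is uniformly distributed on an interval that contains $[-\varepsilon,\varepsilon]$ and has length between $10\varepsilon$ and $20\varepsilon$. Therefore
$$\mathbb P(|\beta_j|\le\alpha/20)\ge\frac1{600k},\qquad\mathbb P(|\beta_i|\le6\alpha)\le\frac{0.4}k .$$
The events that the cell is good with index $j$ are disjoint. Their total probability is at least $k\cdot\frac{1}{600k}\cdot0.6=10^{-3}$. □

**Remark 2**
The order $\varepsilon^{-2}$ already occurs for linear programs. With $k$ as above, take
$$f=-y+20\varepsilon^2\sum_{j=1}^kz_j,\qquad g_0=1-y,\qquad g_j=1-y+z_j .$$
The minimizer is $(y,z)=(1,0)$, and Condition C holds with $\kappa=4$.

At $\lambda=2\varepsilon$ we have $u_j/t\le28\varepsilon^2$ for $j\ge1$. Thus $u_0>0$ and $y=1-\mu q_0$. An inactive constraint $j$ would have $z_j=-10\varepsilon^2/\lambda=-5\varepsilon$, which is infeasible. So all constraints are active there.

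Each constraint $j\ge1$ first becomes active at a singular point with $z_j=-10\varepsilon^2/\lambda$. Two of these points coincide only if the corresponding components of $q$ do. Hence $N_\varepsilon(q)\ge k$ for *every* $q$ with distinct components.

## 5 Concluding remarks

The shift $q$ was introduced in [7] to secure Condition B. Under Condition C it also controls the number of singularities. A single distribution, depending only on $p$, serves for all $n$ and all $\varepsilon\le\frac12$. For fixed $\kappa\ge45$ and in the range of Theorem 2, it is worst-case optimal among problem-independent distributions, up to a factor of order $\ln^2(2p)$.

The bounds are independent of the dimension for fixed $\kappa$, but $\kappa$ itself can grow with $n$. For the cube $[-1,1]^n$ with a vertex as the only minimizer, it is at least $n$. We have counted singular points and have not estimated the numerical work along the arcs between them. The theorems give no bound on the whole interval $[0,1]$, and they do not cover nonconvex problems, where jumps occur.

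Two questions remain open. The first is the exact power of $\ln p$. The second concerns curvature. The constraints in Theorem 2 b) have second derivatives of order $k/\varepsilon$, and we do not know whether a uniform bound on these derivatives restores the affine rate.

## References

[1] Bach, E., Black, A.E., Huiberts, S. and Kafer, S., Beyond smoothed analysis: analyzing the simplex method by-the-book, Proc. STOC 2026; arXiv:2510.21613.

[2] Bach, E. and Huiberts, S., Optimal smoothed analysis of the simplex method, arXiv:2504.04197, 2025.

[3] Clarkson, K.L. and Shor, P.W., Applications of random sampling in computational geometry, II, Discrete Comput. Geom. 4 (1989), 387–421.

[4] Gärtner, B., Jaggi, M. and Maria, C., An exponential lower bound on the complexity of regularization paths, J. Comput. Geom. 3 (2012), 168–195.

[5] Gärtner, B. and Welzl, E., A simple sampling lemma: analysis and applications in geometric optimization, Discrete Comput. Geom. 25 (2001), 569–590.

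[6] Giesen, J., Jaggi, M. and Laue, S., Approximating parameterized convex optimization problems, ACM Trans. Algorithms 9 (2012), Article 10.

[7] Gómez Bofill, W., Properties of an interior embedding for solving nonlinear optimization problems, Math. Program. 86 (1999), 649–659.

[8] Guddat, J., Guerra Vazquez, F. and Jongen, H.Th., Parametric Optimization: Singularities, Pathfollowing and Jumps, Teubner, Stuttgart and Wiley, Chichester, 1990.

[9] Jongen, H.Th., Jonker, P. and Twilt, F., Critical sets in parametric optimization, Math. Program. 34 (1986), 333–353.

[10] Kelner, J.A. and Spielman, D.A., A randomized polynomial-time simplex algorithm for linear programming, Proc. STOC 2006, 51–60.

[11] Last, G. and Penrose, M., Lectures on the Poisson Process, Cambridge University Press, 2017.

[12] Li, Y. and Singer, Y., The well tempered Lasso, Proc. ICML 2018; arXiv:1806.03190.

[13] Mairal, J. and Yu, B., Complexity analysis of the Lasso regularization path, Proc. ICML 2012.

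[14] Natanson, I.P., Theory of Functions of a Real Variable, Vol. I, Ungar, New York, 1955.

[15] Spielman, D.A. and Teng, S.-H., Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004), 385–463.

[16] Vershynin, R., Beyond Hirsch conjecture: walks on random polytopes and smoothed complexity of the simplex method, SIAM J. Comput. 39 (2009), 646–678.

[17] Zhang, T., Covering number bounds of certain regularized linear function classes, J. Mach. Learn. Res. 2 (2002), 527–550.
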